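\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{fact}{Fact}[section]
\theoremstyle{definition}
\newtheorem*{example}{Example}
\newtheorem*{remark}{Remark}

\newcommand{\wh}{\widehat}
\newcommand{\wbK}{\bar K}
\newcommand{\E}{{\rm E}}
\newcommand{\var}{{\rm Var}}
\newcommand{\nb}{{\rm ne}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\thr}{thr}
\numberwithin{equation}{section}

\title{The critical block size for neighborhood selection\\ in social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the latent variable block model of Wang and Polonik, dependence between the blocks of a
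network is described by an unobserved Gaussian graphical model. We determine how large the
blocks must be for its graph to be recoverable from $n$ networks. Let the degrees be
$O(n^\kappa)$ with $\kappa<1$, let the nonzero partial correlations be at least of order
$n^{-(1-\xi)/2}$ with $\xi>0$, and let each block contain of order $n^\nu$ pairs of nodes with
$\nu>0$. We prove that uniformly consistent selection is possible if and only if
$\nu>\kappa-\xi/2$. The mean may be unknown, and neither neighborhood stability nor a bounded
norm of the precision matrix is assumed. The earlier guarantees need one of these two
assumptions and at least $\nu>1-\xi+2\kappa$. Under their assumptions on the graph, we show
that every $\nu>0$ suffices.
\end{abstract}

\section{Introduction}\label{sec:intro}

An undirected network on $N$ nodes is recorded by a symmetric binary matrix $Y=(Y_{ij})$, with
one indicator for each pair of distinct nodes, or dyad. Ties in social networks are seldom
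independent. Exponential random graph models \citep{FS86} describe their dependence globally,
and the models of \citet{SH15} confine it to the inside of communities. \citet{WP17} proposed a
model for dependence \emph{between} communities, and this is the model studied here.

The nodes are divided into $K$ known blocks, and $z[i]\in\wbK=\{1,\dots,K\}$ is the block of
node $i$. Given a random symmetric matrix $(p_{ab})$, the indicators
\begin{equation}\label{model1}
Y_{ij}\sim{\rm Bernoulli}(p_{z[i],z[j]}),\qquad i<j,
\end{equation}
are independent. The within-block log odds $\eta_a=\log\{p_{aa}/(1-p_{aa})\}$ satisfy
\begin{equation}\label{model2}
\eta=(\eta_1,\dots,\eta_K)^T\sim N(\mu,\Sigma),
\end{equation}
where $\mu=X\beta$ may depend on covariates. The off-diagonal $p_{ab}$ are independent of
$\eta$ and are nuisance quantities. From independent copies $Y^{(1)},\dots,Y^{(n)}$ one wants to
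find the edge set
\[
E=\{(a,b):a\ne b,\ d_{ab}\neq0\},\qquad D=(d_{ab})=\Sigma^{-1}.
\]

Since $\eta_a$ is seen only through the $m_a$ dyads inside block $a$, the size of the blocks
matters. Suppose that $\min_am_a$ is of order $n^\nu$, that the degrees of the graph are
$O(n^\kappa)$, and that its partial correlations are at least of order $n^{-(1-\xi)/2}$. For
$\kappa<\xi$ and known $\mu$, Theorems 3.1 and 3.2 of \citet{WP17} give consistent selection
\begin{itemize}
\item by the Lasso, if $\nu>\max\{4-4\xi,\,2-2\xi+2\kappa\}$ and the conditions of
\citet{MB06}, including neighborhood stability, hold;
\item by Dantzig-type selectors, if $\nu>1-\xi+2\kappa$, $\kappa<1/2$, and the maximal absolute
row sum $\|D\|_\infty$ is bounded.
\end{itemize}
Their analysis follows \citet{RT10} in treating the error in the estimated log odds as a
bounded perturbation. No necessary condition on the block size is given there.

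Our main result, Theorem~\ref{thm:main}, says that for $\nu>0$ the exact condition is
\begin{equation}\label{threshold}
\nu>\kappa-\xi/2 .
\end{equation}
Under \eqref{threshold} the graph can be selected consistently, with unknown mean and with
neither of the two structural conditions above. If \eqref{threshold} fails, even with equality,
no selector is uniformly consistent. If either set of assumptions of \citet{WP17} on the graph
is retained, then any $\nu>0$ is enough (Corollary~\ref{cor:WP}). The selector attaining
\eqref{threshold} uses exhaustive search, so this is a statistical threshold. We do not know
whether it can be attained in polynomial time.

Several related problems have been studied. For regression with noisy covariates, \citet{LW12}
and \citet{BRT17} subtract the noise variance from the Gram matrix. The latter obtain the
minimax sup-norm rate $(1+\|\theta\|_2)\sqrt{\log K/n}$ for a sparse coefficient vector
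$\theta$, under sensitivity conditions on the design. For Gaussian graphs behind binary or count
data, \citet{FLNZ17} and \citet{XTFX21} estimate $\Sigma$ entry by entry and then apply a sparse
inverse estimator. Such methods need no analogue of growing blocks, but their guarantees involve
matrix norms or irrepresentability. For instance, the error bound of \citet{CLL11} is of order
$\|D\|_\infty^2\sqrt{\log K/n}$. In our class $\|D\|_\infty$ can be of order $n^\kappa$, so this
bound requires $\xi>4\kappa$ and does not reach the region $\kappa>\xi/2$ in which
\eqref{threshold} is a restriction. For directly observed Gaussian data, \citet{MVL20} dispense
with all conditioning assumptions. Our lower bound shows that in the latent model poor
conditioning has an unavoidable cost, and \eqref{threshold} is the exact size of that cost.

We use four ideas from earlier work. Waiting times in a thinned Poisson process give estimates
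of a Bernoulli parameter with a known error distribution (\citealp{H13}; see \citealp{M24} for
log odds). A location family can be made nearly Gaussian by taking the positive part of a signed
deconvolution kernel \citep{LBP24}. A candidate neighborhood can be tested on its unions with
competing candidates \citep{MVL20}. Finally, perceptron-type mistake bounds yield sup-norm
covering numbers \citep{Z02}. We combine the last two in an elimination scheme whose ridge
parameter decreases as the list of candidates shrinks.

Section~\ref{sec:facts} fixes notation and records two facts. Section~\ref{sec:sel} describes
the selector and states the results. The proofs are collected in Appendix~\ref{sec:proofs}.

\section{Some preliminary facts}\label{sec:facts}

Let $\nb_a=\{b\ne a:d_{ab}\ne0\}$, and let $\pi_{ab}=-d_{ab}/\sqrt{d_{aa}d_{bb}}$ be the partial
correlation. Put $m_{\min}=\min_am_a$, $m_{\max}=\max_am_a$ and $\mu_B=\max_a|\mu_a|$. The
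coordinate vectors are $e_a$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is
the Frobenius norm, and $\preceq$ is the positive semidefinite order.

For an integer $s\ge1$, $0<\omega\le1$ and $M>1$, let $\mathcal G(s,\omega,M)$ be the set of
nonsingular $K\times K$ correlation matrices such that
\[
d_{aa}\le M\ \text{ and }\ |\nb_a|+1\le s\ \text{ for all }a,\qquad
|\pi_{ab}|\ge\omega\ \text{ for all }(a,b)\in E .
\]
Write $Q(\Sigma)=\max_a\|De_a\|_2^2$.

\begin{fact}\label{fact1}
If $\Sigma\in\mathcal G(s,\omega,M)$, then every nonzero entry of $D$ has modulus in
$[\omega,M]$, and $Q(\Sigma)\le M^2s$. Moreover, $(\Sigma_{UU})^{-1}\preceq D_{UU}$ for all
$U\subset\wbK$.
\end{fact}

Indeed, $d_{aa}\ge1/\sigma_{aa}=1$, and $(\Sigma_{UU})^{-1}$ is a Schur complement in $D$.

The next fact shows that the assumptions of \citet{WP17} force $Q(\Sigma)$ to be bounded. Let
$\theta^{a,U}$ be the coefficient vector in the population regression of $\eta_a$ on $\eta_U$.

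\begin{fact}\label{fact2}
We always have $Q(\Sigma)\le\|D\|_\infty^2$. If $\Sigma\in\mathcal G(s,\omega,M)$ and
$\|\theta^{a,\nb_b\setminus\{a\}}\|_1\le\vartheta$ for all $(a,b)\in E$, then
$Q(\Sigma)\le M^2\{1+M(1+\vartheta)\}$.
\end{fact}

The first claim is clear. For the second, let $U=\nb_b$. Row $a$ of $(\Sigma_{UU})^{-1}$ has
$\ell_1$-norm
$(1+\|\theta^{a,U\setminus\{a\}}\|_1)/\var(\eta_a|\eta_{U\setminus\{a\}})\le M(1+\vartheta)$.
Hence $\|(\Sigma_{UU})^{-1}\|\le M(1+\vartheta)$. The vector $\theta=\theta^{b,U}$ satisfies
$\theta^T\Sigma_{UU}\theta\le\var(\eta_b)=1$, so $\|\theta\|_2^2\le M(1+\vartheta)$. It remains
to note that $\|De_b\|_2^2=d_{bb}^2(1+\|\theta\|_2^2)$.

\section{Neighborhood selection}\label{sec:sel}

Throughout, $\mu$ is unknown. Selectors may use auxiliary randomization, and the lower bound
allows for this as well.

\subsection{Controlling the distribution of the estimation error}\label{sub:gauss}

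The error of the empirical log odds has a bias and a variance that depend on $\eta$. We use a
different estimate, whose error is almost exactly Gaussian and independent of $\eta$. Choose a
real number $L$ and an integer $r$ with
\begin{equation}\label{condr}
L\ge\log(3nK),\qquad 8L\le r\le\tfrac14\,m_{\min}\,e^{-\mu_B-2\sqrt L},
\qquad\text{and put}\quad\tau=48L/r .
\end{equation}
Let $\varphi$ be the standard normal density and ${\rm He}_j$ the monic Hermite polynomials
orthogonal for $\varphi$. Define numbers $\alpha_j$ and a function $\psi$ by
\[
\prod_{i\ge0}\Big(1+\frac{u^2}{(r+i)^2}\Big)=\sum_{j\ge0}\alpha_ju^{2j},\qquad
\psi(x)=\sum_{j\ge0}(-1)^j\alpha_j\tau^{-j}{\rm He}_{2j}(x).
\]

Do the following independently for each block $a$ and each network $t$. Attach the dyads of the
block, in a fixed order, to the first $m_a$ points of a Poisson process of rate one. Let $T_1$
be the time of the $r$th edge and $T_0$ the time of the $r$th non-edge. Draw $V$ from the
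density proportional to $\max\{\psi,0\}\varphi$, and set
\[
\wh\eta^{(t)}_a=\log(T_0/T_1)+\sqrt\tau\,V .
\]
If $T_0$ or $T_1$ does not exist, set $\wh\eta_a^{(t)}=0$.

\begin{lemma}\label{lem:gauss}
Let \eqref{model1}, \eqref{model2} and \eqref{condr} hold, and let $\sigma_{aa}=1$ for all $a$.
Then the law of $(\wh\eta^{(1)},\dots,\wh\eta^{(n)})$ is within total variation distance
$2e^{-L}$ of $N(\mu,\Sigma+\tau I)^{\otimes n}$.
\end{lemma}

\subsection{Edge selection under uncertainty using successive elimination}\label{sub:elim}

The selector has tuning parameters $s,\omega,M$ and $Q$. Let $\bar\eta$ be the average of the
$\wh\eta^{(t)}$, and let $W=\sum_t(\wh\eta^{(t)}-\bar\eta)(\wh\eta^{(t)}-\bar\eta)^T$. For
$U\subset\wbK$ with $|U|<n$ and $0\le\lambda\le\tau$, we estimate
$(\Sigma_{UU}+\lambda I)^{-1}$ by
\begin{equation}\label{Dhat}
\wh D_{U,\lambda}=\Big(\frac{W_{UU}}{n-|U|}-(\tau-\lambda)I\Big)^{-1},
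\end{equation}
whenever this inverse exists. The divisor $n-|U|$ compensates for the bias caused by inversion.
Vectors supported in $U$ are identified with elements of $\mathbb R^U$. Put
\[
\mathcal W_k=\{w\in\mathbb Z^K:\|w\|_1\le k\},\qquad
\lambda_k=\min\Big\{\tau,\frac{k\omega^2}{256MQ}\Big\}.
\]
We call $w$ \emph{compatible} with $v\in\{-1,0,1\}^K$ if $w_bv_b\ge0$ for all $b$. This places no
restriction on $w_b$ when $v_b=0$.

Fix $a\in\wbK$. The candidates for the sign vector of $De_a$ form the initial list
\[
\mathcal L_s=\{v\in\{-1,0,1\}^K:\ v_a=1,\ |\supp v|\le s\}.
\]
For $k=s,s-1,\dots,1$, obtain $\mathcal L_{k-1}$ from $\mathcal L_k$ by deleting every $v$ for
which there are $v'\in\mathcal L_k$ and $w\in\mathcal W_k$, with $w$ compatible with $v$, such
that
\begin{equation}\label{test}
T_k(v,v',w):=w^T\big(\omega v-\wh D_{U,\lambda_k}e_a\big)
-\frac{\omega}{8M}\,w^T\wh D_{U,\lambda_k}w\;>\;\frac{k\omega}8 .
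\end{equation}
Here $U=\supp v\cup\supp v'\cup\supp w$, and a test is skipped if $\wh D_{U,\lambda_k}$ does not
exist. If $\mathcal L_0$ consists of one vector $v$, let $\wh\nb_a=\supp v\setminus\{a\}$.
Otherwise let $\wh\nb_a=\emptyset$. Finally,
\[
\wh E=\{(a,b):a\in\wh\nb_b\text{ and }b\in\wh\nb_a\}.
\]

We will see that only $K^{O(k)}$ candidates can be present at stage $k$. While $k$ is large,
many tests must hold simultaneously, and the ridge $\lambda_k$ keeps the inverses stable. As the
list shrinks, the ridge and its bias are reduced.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_0$ with the following property. Let
$\Sigma\in\mathcal G(s,\omega,M)$ and $Q\ge Q(\Sigma)$, and let \eqref{condr} hold. If
\begin{equation}\label{condn}
n\ge C_0L\Big\{s+\frac{M(M+\tau Q)(1+M\tau s)}{\omega^2}\Big\},
\end{equation}
then $P(\wh E=E)\ge1-3e^{-L}$. The choice $Q=M^2s$ is always allowed.
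\end{theorem}

\subsection{Limits of edge selection with small blocks}

The following bound applies to every selector based on the complete networks.

\begin{theorem}\label{thm:lower}
Let $M>1$, $c_M=4+3/(M-1)$ and $2\le s\le K$. Suppose that $\omega\le1/c_M$ and
$m_{\max}\,\omega\le s/c_M^2$. Then, even if it is known that $\mu=0$, every selector
$\widetilde E$ satisfies
\[
\inf_{\Sigma\in\mathcal G(s,\omega,M)}P(\widetilde E=E)\le
\exp\Big\{-\frac{\lfloor K/s\rfloor}4
\exp\Big(-c_M^4\,\frac{n\,m_{\max}^2\,\omega^2}{s^2}\Big)\Big\}.
\]
\end{theorem}

\begin{remark}
Fix $M$, and let $n\ge C(s+\omega^{-2})L$ for a large constant $C=C(M)$. Taking $r$ as large as
\eqref{condr} permits, Theorem~\ref{thm:upper} applies as soon as
\[
m_{\min}\ge C\,L^{3/2}e^{\mu_B+2\sqrt L}\,\max\Big\{1,\frac{s}{\omega\sqrt n}\Big\}.
\]
By Theorem~\ref{thm:lower}, uniform consistency is impossible when
$m_{\max}=O(s/(\omega\sqrt n))$. The critical number of dyads per block is therefore
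$s/(\omega\sqrt n)$, up to the factor in front of the maximum.
\end{remark}

\subsection{The critical block size}

We now pass to the asymptotic framework of \citet{WP17}.
\begin{itemize}
\item[C1] \emph{Conditions on the latent graph}
\begin{enumerate}
\item \emph{Dimension}: $K=O(n^\gamma)$ for some $\gamma>0$.
\item \emph{Nonsingularity}: $\var(\eta_a)=1$ and
$\var(\eta_a|\eta_{\wbK\setminus\{a\}})\ge\upsilon^2$ for all $a$, where $0<\upsilon<1$.
\item \emph{Sparsity}: $\max_a|\nb_a|\le c_1n^\kappa$, where $c_1>0$ and $0\le\kappa<1$.
\item \emph{Partial correlations}: $|\pi_{ab}|\ge c_2n^{-(1-\xi)/2}$ on $E$, where $0<c_2\le1$
and $0<\xi\le1$.
\item \emph{Mean}: $\mu_B$ is bounded by a given sequence that is $o(\log n)$.
\end{enumerate}
\item[C2] \emph{Condition on the blocks}: $m_{\min}\ge c_3n^\nu$, where $c_3>0$ and $\nu>0$.
\end{itemize}
Conditions C1.2--C1.4 say that $\Sigma\in\mathcal G(s,\omega,M)$ with
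\begin{equation}\label{param}
s=\lfloor c_1n^\kappa\rfloor+1,\qquad\omega=c_2n^{-(1-\xi)/2},\qquad M=\upsilon^{-2}.
\end{equation}
Both sets of assumptions in \citet{WP17} consist of C1, the restriction $\kappa<\xi$, and
further conditions. Their set A1 adds neighborhood stability and the $\vartheta$-condition of
Fact~\ref{fact2}. Their set B1 adds $\kappa<1/2$ and $\|D\|_\infty=O(1)$.

\begin{theorem}\label{thm:main}
\begin{enumerate}
\item[(a)] Let C1 and C2 hold with $\nu>\kappa-\xi/2$, and let
$0<4\epsilon<\min\{\nu,\nu-\kappa+\xi/2\}$. Compute $\wh E$ with \eqref{param}, $Q=M^2s$,
$L=(\epsilon\log n)^2$ and $r=\lceil n^{\nu-3\epsilon}\rceil$. Then, for all large $n$ and
uniformly over the models satisfying C1 and C2,
\begin{equation}\label{consistent}
P(\wh E=E)\ge1-3\exp\{-\epsilon^2(\log n)^2\}.
\end{equation}
\item[(b)] Let $m_{\max}=O(n^\nu)$ with $0\le\nu\le\kappa-\xi/2$, and let
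$K/n^\kappa\to\infty$. If $\xi=1$, assume also that $c_2\le1/c_M$. Then, for $\mu=0$ and every
sequence of selectors $\widetilde E$,
\[
\inf_{\Sigma\in\mathcal G(s,\omega,M)}P(\widetilde E=E)\to0\quad\text{as }n\to\infty .
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:WP}
Let C1 hold with $\kappa<\xi$, and let $Q(\Sigma)=O(1)$. This is the case under A1 and under B1.
Let C2 hold with any $\nu>0$, and let $0<4\epsilon<\nu$. Then \eqref{consistent} holds for all
large $n$, with $Q=\log n$ and the other parameters as in Theorem~\ref{thm:main}(a).
\end{corollary}

\begin{remark}
For unknown $\mu$, Corollaries 3.1 and 3.2 of \citet{WP17} additionally require
$\xi>\max\{3/4,\kappa+1/2\}$ and $\xi>2\kappa$, respectively. Here an unknown mean costs one
degree of freedom in $W$ and no further assumption.
\end{remark}

\begin{example}
Take $\kappa=2/5$ and $\xi=1/2$. The earlier results require $\nu>2$ under A1 and $\nu>13/10$
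under B1, and both require a known mean. Corollary~\ref{cor:WP} replaces both conditions by
$\nu>0$. Under C1 alone, $\nu>3/20$ is necessary and sufficient.
\end{example}

\subsection{Extension}

Theorem~\ref{thm:main}(a) does not cover blocks of bounded size, and we leave open whether they
suffice throughout the region $\kappa<\xi/2$. They do suffice if $\|D\|_\infty$ is bounded, and
then no exhaustive search is needed. This follows by adapting the moment inversion of
\citet{FLNZ17} to the logistic link and applying the estimator of \citet{CLL11}. We include it
to complete the comparison with the Dantzig-type theorem of \citet{WP17}.

\begin{proposition}\label{prop:bounded}
Let C1 hold, let $\|D\|_\infty=O(1)$, and let $m_{\min}\ge1$. There is a selector, computed by
$O(K^2)$ inversions of monotone functions of one variable and $K$ linear programs, that equals
$E$ with probability $1-O(\exp\{-(\log n)^2\})$.
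\end{proposition}

\section{Appendix: proofs}\label{sec:proofs}

The letter $C$ denotes a universal constant whose value may change from line to line.

\subsection{Proof of Lemma~\ref{lem:gauss}}

\emph{Step 1: an exact location family.} Extend the indicators of block $a$ in network $t$ to an
infinite sequence that is i.i.d.\ Bernoulli$(p)$ given the latent variables, where
$p=p_{aa}^{(t)}$. Define $T_0$ and $T_1$ from the extended sequence. Given the latent variables,
edges and non-edges form independent Poisson processes of rates $p$ and $1-p$. So
$\Gamma_1=pT_1$ and $\Gamma_0=(1-p)T_0$ are independent Gamma$(r,1)$ variables, and
\[
\log(T_0/T_1)=\eta_a^{(t)}+\zeta,\qquad\zeta=\log(\Gamma_0/\Gamma_1).
\]
The $nK$ errors $\zeta$ are conditionally independent, with a law that does not depend on the
latent variables. They are therefore i.i.d.\ and independent of the latent variables.

The extension changes $\wh\eta_a^{(t)}$ only if the block has fewer than $r$ edges or fewer than
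$r$ non-edges. With probability at least $1-e^{-2L}$ we have
$|\eta_a^{(t)}|\le\mu_B+2\sqrt L$. In that case $m_a\min\{p,1-p\}\ge2r$ by \eqref{condr}, and by
Chernoff's bound each of the two shortages has probability at most $e^{-r/4}\le e^{-2L}$. Hence
the extension changes some entry with probability at most $3nKe^{-2L}$.

\emph{Step 2: deconvolution.} By the product formula for the gamma function,
\begin{equation}\label{cf}
\E e^{iu\zeta}=\frac{|\Gamma(r+iu)|^2}{\Gamma(r)^2}
=\prod_{j\ge0}\Big(1+\frac{u^2}{(r+j)^2}\Big)^{-1}.
\end{equation}
Since $\sum_{j\ge0}(r+j)^{-2}\le2/r$, we have $0\le\alpha_j\le(2/r)^j/j!$. Put
$\theta=2/(r\tau)=1/(24L)\le1/4$. For $G\sim N(0,1)$,
$|{\rm He}_{2j}(x)|=|\E(x+iG)^{2j}|\le\E(x^2+G^2)^j$. Therefore
\begin{equation}\label{psibound}
\sum_{j\ge1}\alpha_j\tau^{-j}|{\rm He}_{2j}(x)|\le\E e^{\theta(x^2+G^2)}-1
\le\sqrt2\,e^{\theta x^2}-1 .
\end{equation}
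The right side is integrable against $\varphi$, so we may integrate $\psi\varphi$ term by term.
Using $\int e^{iux}{\rm He}_{2j}(x)\varphi(x)\,dx=(-1)^ju^{2j}e^{-u^2/2}$, we get
\[
\int e^{iu\sqrt\tau x}\psi(x)\varphi(x)\,dx=e^{-\tau u^2/2}\sum_{j\ge0}\alpha_ju^{2j}.
\]
Thus $\psi\varphi$ is a signed density of total mass one. By \eqref{cf}, scaling it by
$\sqrt\tau$ and convolving with the law of $\zeta$ gives exactly $N(0,\tau)$.

By \eqref{psibound}, $\psi(x)\ge2-\sqrt2e^{\theta x^2}$. So $\psi(x)<0$ implies
$\theta x^2>\frac12\log2>\frac13$, that is, $x^2>8L$. The negative part has mass
\[
\varepsilon:=\int\max\{-\psi,0\}\varphi\le\int_{x^2>8L}\sqrt2\,e^{x^2/4}\varphi(x)\,dx
\le2e^{-2L}.
\]
The density of $V$ is $\max\{\psi,0\}\varphi/(1+\varepsilon)$, and its $L^1$-distance from
$\psi\varphi$ is at most $2\varepsilon$. Convolution with a probability measure does not
increase this distance. Hence the law of $\zeta+\sqrt\tau V$ is within total variation distance
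$2e^{-2L}$ of $N(0,\tau)$. Summing over the $nK$ entries and adding the bound from Step 1 gives
$5nKe^{-2L}\le2e^{-L}$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:gauss}, it suffices to prove $P(\wh E\ne E)\le e^{-L}$ when the
$\wh\eta^{(t)}$ are i.i.d.\ $N(\mu,\Sigma+\tau I)$. We assume this throughout the subsection, so
that $W$ is a Wishart matrix with $n-1$ degrees of freedom. We first control a single matrix
\eqref{Dhat}, and then count the candidates that can survive a stage.

\begin{lemma}\label{lem:local}
There are universal constants $c_*,C_*>0$ such that the following holds. Fix $U\subset\wbK$ with
$|U|=u$, vectors $w,w'\in\mathbb R^U$, $\lambda\in[0,\tau]$ and $\ell\ge\max\{1,\log u\}$. Put
$F=(\Sigma_{UU}+\lambda I)^{-1}$ and $B=(\tau-\lambda)F$. Suppose that
\begin{equation}\label{localcond}
u\le c_*n,\qquad\delta^2:=\frac{\ell(1+\|B\|)(1+\tr B)}n\le c_* .
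\end{equation}
Then, with probability at least $1-e^{-\ell}$, the matrix $\wh F=\wh D_{U,\lambda}$ exists and
\begin{align}
|w^T(\wh F-F)w|&\le\tfrac12\,w^TFw,\label{quad}\\
|w^T(\wh F-F)w'|^2&\le C_*\frac{\ell(1+\tr B)}n\,
\big(w'^TFw'+\tau\|Fw'\|_2^2\big)\,w^TFw .\label{bilin}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: an identity.} Let $\tau'=\tau-\lambda$ and
$\Omega=(\Sigma_{UU}+\tau I)^{-1}=F(I+B)^{-1}$. Define the symmetric matrix $H$ by
\[
\wh\Omega:=(n-u)W_{UU}^{-1}=\Omega^{1/2}(I+H)\Omega^{1/2}.
\]
Put $G=B^{1/2}HB^{1/2}$ and $R=F^{1/2}(I+B)^{1/2}$. The matrices $F,B,\Omega,R$ commute. We
claim that if $\|G\|<1$, then $\wh F=(\wh\Omega^{-1}-\tau'I)^{-1}$ exists and
\begin{equation}\label{identity}
\wh F-F=R\big\{H+HB^{1/2}(I-G)^{-1}B^{1/2}H\big\}R .
\end{equation}
For $\tau'=0$ this is the definition of $H$. For $\tau'>0$, the relation
$\tau'\Omega=B(I+B)^{-1}$ gives
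\[
I-\tau'\wh\Omega=(I+B)^{-1/2}(I-G)(I+B)^{-1/2},
\]
which is invertible. So $\wh F$ exists, and
\[
I+\tau'\wh F=(I-\tau'\wh\Omega)^{-1}=(I+B)^{1/2}(I-G)^{-1}(I+B)^{1/2}.
\]
Insert $(I-G)^{-1}=I+G+G(I-G)^{-1}G$, subtract $I+\tau'F=I+B$, and divide by $\tau'$. This proves
\eqref{identity}.

\emph{Step 2: $H$ on a fixed subspace.} The matrix $\Omega^{1/2}W_{UU}\Omega^{1/2}$ is standard
Wishart of dimension $u$ with $n-1$ degrees of freedom. Hence, for a fixed unit vector $x$, the
variable $1+x^THx$ is distributed as $(n-u)/\chi^2_{n-u}$ \citep[Theorem 3.2.12]{M82}. By
\citet[Lemma 1]{LM00}, $P(|\chi^2_f/f-1|>2\sqrt{y/f}+2y/f)\le2e^{-y}$. For $u\le n/2$ and
$y\le n/128$ this gives $P(|x^THx|>5\sqrt{y/n})\le2e^{-y}$.

The unit sphere of a $q$-dimensional subspace $\mathcal V$ has a $1/4$-net of at most $9^q$
points. The norm of a symmetric form on $\mathcal V$ is at most twice the maximum modulus of
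its quadratic form on this net. So, with probability at least $1-2\cdot9^qe^{-y}$,
\begin{equation}\label{subspace}
|x^THx'|\le10\sqrt{y/n}\,\|x\|_2\|x'\|_2\quad\text{for all }x,x'\in\mathcal V .
\end{equation}
Take $\mathcal V={\rm span}\{Rw,Rw'\}$ and $y=14\ell$. With probability at least
$1-e^{-\ell}/2$,
\begin{equation}\label{first}
|g^THg'|\le C\sqrt{\ell/n}\,\|g\|_2\|g'\|_2\quad\text{for }g,g'\in\{Rw,Rw'\}.
\end{equation}

\emph{Step 3: the second-order term.} This term vanishes if $B=0$, so let $B\ne0$. Put
$j=\lceil\ell+\tr B/\|B\|\rceil$. Then $j\le\ell+u+1\le3c_*n$ and $j\|B\|\le3\ell\tr B$. Order an
orthonormal eigenbasis of $B$ by decreasing eigenvalue, and cut it into consecutive groups of
size $j$, the last possibly smaller. Let $P_i$ project onto the span of group $i$, and let
$\beta_i$ be the largest eigenvalue in that group. Since $\beta_{i+1}$ is at most the average
eigenvalue of group $i$,
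\[
\sum_i\beta_i\le\|B\|+\tr B/j\le2\|B\| .
\]
Apply \eqref{subspace} with $y=14j$ to every subspace spanned by two groups together with $Rw$
and $Rw'$. There are at most $u^2\le e^{2\ell}$ such subspaces, each of dimension at most $4j$.
The total failure probability is at most $2\cdot9^{4j}e^{2\ell-14j}\le e^{-\ell}/2$. Outside this
event, for every unit vector $x$,
\[
|x^TGx|\le C\sqrt{j/n}\Big(\sum_i\beta_i^{1/2}\|P_ix\|_2\Big)^2\le C\sqrt{j/n}\,\|B\|
\le C\sqrt{\ell\|B\|\tr B/n}\le C\delta .
\]
So $\|G\|\le1/2$ if $c_*$ is small. On the same event, for $g\in\{Rw,Rw'\}$,
\begin{equation}\label{second}
\|B^{1/2}Hg\|_2^2\le\sum_i\beta_i\|P_iHg\|_2^2\le C\frac{j\|B\|}n\|g\|_2^2
\le C\frac{\ell\tr B}n\|g\|_2^2 .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{identity}, \eqref{first} and \eqref{second}, for
$y\in\{w,w'\}$,
\[
|w^T(\wh F-F)y|\le C\Big(\sqrt{\frac\ell n}+\frac{\ell\tr B}n\Big)\|Rw\|_2\|Ry\|_2
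\le\frac{C\delta}{1+\|B\|}\|Rw\|_2\|Ry\|_2 .
\]
The last step uses $\|B\|\le\tr B$ and $\delta\le1$. Now
$\|Rw\|_2^2\le(1+\|B\|)w^TFw$ and $\|Rw'\|_2^2=w'^TFw'+\tau'\|Fw'\|_2^2$. The choice $y=w$ gives
\eqref{quad} for small $c_*$, and $y=w'$ gives \eqref{bilin}.
\end{proof}

Fix $a$, and write $x=De_a$, $v^*=\sign(x)$ and $\rho=\omega/(2M)$. For $y\in\mathbb R^K$, let
$\thr(y)$ be the vector with entries $\sign(y_b)\,1\{|y_b|>\omega/2\}$. Define the nonrandom sets
\[
\mathcal F_k=\{\thr(x+\rho Dw):w\in\mathcal W_k\},\qquad k\ge0 .
\]
Then $|\mathcal F_k|\le|\mathcal W_k|\le(2K+1)^k\le e^{kL}$. By Fact~\ref{fact1},
$\mathcal F_0=\{v^*\}$. The next lemma is a mistake-bound argument in the manner of \citet{Z02}.

\begin{lemma}\label{lem:count}
Let $k\ge1$ and $v\in\{-1,0,1\}^K\setminus\mathcal F_{k-1}$. Then some $w\in\mathcal W_k$
compatible with $v$ satisfies
\[
\Phi(w):=w^T(\omega v-x)-\frac\rho2\,w^TDw\ge\frac{k\omega}4 .
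\]
\end{lemma}

\begin{proof}
Start from $w_0=0$. Let $i<k$, suppose that $w_i\in\mathcal W_i$ is compatible with $v$, and put
$y=x+\rho Dw_i$. Since $v\notin\mathcal F_{k-1}$, there is a $b$ with $\thr(y)_b\ne v_b$. If
$v_b\ne0$, then $v_by_b\le\omega/2$, and we take $\varsigma=v_b$. If $v_b=0$, then
$|y_b|>\omega/2$, and we take $\varsigma=-\sign(y_b)$. In both cases
$\varsigma(\omega v_b-y_b)\ge\omega/2$, and $w_{i+1}=w_i+\varsigma e_b\in\mathcal W_{i+1}$ is
compatible with $v$. Moreover,
\[
\Phi(w_{i+1})-\Phi(w_i)=\varsigma(\omega v_b-y_b)-\frac\rho2d_{bb}
\ge\frac\omega2-\frac{\rho M}2=\frac\omega4 .
\]
Take $w=w_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\mathcal C_s=\mathcal L_s$ and $\mathcal C_k=\mathcal L_s\cap\mathcal F_k$ for $k<s$. These
sets are not random. Since $\mathcal L_s\subset\mathcal W_s$, we have $|\mathcal C_k|\le e^{kL}$
for all $k\le s$.

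\emph{Step 1: a single test.} Fix $1\le k\le s$, $v\in\mathcal C_k$ and $w\in\mathcal W_k$. Let
\[
U=\supp v^*\cup\supp v\cup\supp w,\qquad F=(\Sigma_{UU}+\lambda_kI)^{-1},\qquad q=w^TFw .
\]
Then $|U|\le3s$, and $F\preceq D_{UU}$ by Fact~\ref{fact1}. In particular $q\le w^TDw$ and
$e_a^TFe_a\le M$. The matrix $B=(\tau-\lambda_k)F$ has $\tr B\le3M\tau s$.

Because $\supp x\subset U$, we have $\Sigma_{UU}x=e_a$, and so $Fe_a=(I-\lambda_kF)x$. Since
$0\preceq\lambda_kF\preceq I$, it follows that $\|Fe_a\|_2^2\le Q$ and
\begin{equation}\label{bias}
|w^T(Fe_a-x)|^2=\lambda_k^2(w^TFx)^2\le\lambda_k^2\,q\,x^TFx\le\lambda_kQq
\le\frac{k\omega^2q}{256M}.
\end{equation}

We apply Lemma~\ref{lem:local} with $w'=e_a$ and $\ell=4kL$. If $\lambda_k=\tau$, then $B=0$ and
$n\delta^2\le4sL$. Otherwise $1+\|B\|\le\tau/\lambda_k=256M\tau Q/(k\omega^2)$, and
\[
n\delta^2\le1024\,L\,M\tau Q\,(1+3M\tau s)/\omega^2 .
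\]
In both cases \eqref{condn} implies \eqref{localcond} if $C_0$ is large. For large $C_0$ the
right side of \eqref{bilin} is at most
\[
4C_*\frac{kL(1+3M\tau s)(M+\tau Q)}n\,q\le\frac{k\omega^2q}{256M}.
\]
Together with \eqref{bias}, this shows that with probability at least $1-e^{-4kL}$ the matrix
$\wh F=\wh D_{U,\lambda_k}$ exists and
\begin{equation}\label{good}
\frac q2\le w^T\wh Fw\le\frac{3q}2,\qquad
|w^T(\wh Fe_a-x)|\le\frac\omega8\sqrt{\frac{kq}M}\le\frac{\rho q}8+\frac{k\omega}{16}.
\end{equation}

\emph{Step 2: all tests.} The probability that \eqref{good} fails for some $a$, $k$,
$v\in\mathcal C_k$ and $w\in\mathcal W_k$ is at most
\[
K\sum_{k\ge1}e^{2kL}e^{-4kL}\le2Ke^{-2L}\le e^{-L}.
\]
Assume from now on that it never fails. The statistics $T_k(v^*,v,w)$ and $T_k(v,v^*,w)$ both use
the set $U$ of Step 1, and the coefficient $\omega/(8M)$ in \eqref{test} equals $\rho/4$. So
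\eqref{good} gives, for all $v\in\mathcal C_k$ and $w\in\mathcal W_k$,
\begin{align}
T_k(v^*,v,w)&\le w^T(\omega v^*-x)+k\omega/16,\label{Ttrue}\\
T_k(v,v^*,w)&\ge w^T(\omega v-x)-\tfrac\rho2\,w^TDw-k\omega/16.\label{Tfalse}
\end{align}

\emph{Step 3: induction.} We show that $v^*\in\mathcal L_k\subset\mathcal C_k$ for
$k=s,\dots,0$. This is clear for $k=s$. Assume it for some $k\ge1$.

If $w$ is compatible with $v^*$, then
$w^T(\omega v^*-x)=\sum_bw_bv_b^*(\omega-|x_b|)\le0$ by Fact~\ref{fact1}. By \eqref{Ttrue} and
$\mathcal L_k\subset\mathcal C_k$, the vector $v^*$ is not deleted.

If $v\in\mathcal L_k\setminus\mathcal F_{k-1}$, take $w$ from Lemma~\ref{lem:count}. By
\eqref{Tfalse}, $T_k(v,v^*,w)\ge3k\omega/16>k\omega/8$. Since $v^*\in\mathcal L_k$, the vector
$v$ is deleted. Thus $v^*\in\mathcal L_{k-1}\subset\mathcal C_{k-1}$.

We conclude that $\mathcal L_0=\{v^*\}$ for every $a$, and so $\wh E=E$.
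\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Write $m=m_{\max}$. We first bound the information in one network by the Frobenius distance
between covariance matrices. We then construct two matrices that are close in this distance and
have different graphs.

\begin{lemma}\label{lem:hell}
Consider $s$ blocks with $\mu=0$. Let $f_0$ and $f_1$ be the probability mass functions of their
within-block indicators under nonsingular correlation matrices $\Sigma_0$ and $\Sigma_1$. Then
\[
\sum_y\sqrt{f_0(y)f_1(y)}\ge1-m^2\|\Sigma_1-\Sigma_0\|_F^2/256 .
\]
\end{lemma}

\begin{proof}
Let $\Delta=\Sigma_1-\Sigma_0$, which has zero diagonal. If $S_a$ is the number of edges in block
$a$, the conditional likelihood is $p(y|\eta)=\prod_ae^{S_a\eta_a}(1+e^{\eta_a})^{-m_a}$. For
$a\ne b$ its mixed second derivative in $\eta_a,\eta_b$ is $X_aX_b\,p(y|\eta)$, where
$X_a=S_a-m_ap_{aa}$. For $0\le u\le1$ let $f_u(y)=\E_u\,p(y|\eta)$, with
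$\eta\sim N(0,\Sigma_0+u\Delta)$. Differentiating the Gaussian density in its covariance and
integrating by parts twice gives
\[
\partial_uf_u(y)=\E_u\Big[p(y|\eta)\sum_{a<b}\Delta_{ab}X_aX_b\Big].
\]
Given $\eta$, the $X_a$ are independent and centered, with variances at most $m/4$. By the
Cauchy--Schwarz inequality, with the expectation now over both $\eta$ and the network,
\[
\sum_y\frac{(\partial_uf_u(y))^2}{f_u(y)}\le\E_u\Big(\sum_{a<b}\Delta_{ab}X_aX_b\Big)^2
\le\frac{m^2}{16}\sum_{a<b}\Delta_{ab}^2=\frac{m^2\|\Delta\|_F^2}{32}.
\]
Hence
\[
2-2\sum_y\sqrt{f_0f_1}=\sum_y(\sqrt{f_1}-\sqrt{f_0})^2
\le\int_0^1\sum_y\frac{(\partial_uf_u)^2}{4f_u}\,du\le\frac{m^2\|\Delta\|_F^2}{128}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:pair}
Let $s\ge2$ and $\omega\le1/c_M$. In dimension $s$ there are
$\Sigma_0,\Sigma_1\in\mathcal G(s,\omega,M)$ with different edge sets and
$\|\Sigma_1-\Sigma_0\|_F\le8c_M^2\omega/s$.
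\end{lemma}

\begin{proof}
Let $\alpha=c_M-2\ge2$ and $h=c_M\omega\le1$, and let $\mathbf 1$ be the vector of ones. Put
\[
A=\alpha I-e_1e_2^T-e_2e_1^T,\qquad D_i=A+(1+ih)\mathbf 1\mathbf 1^T,\qquad V_i=D_i^{-1},
\qquad i=0,1 .
\]
Let $\Sigma_i$ be the correlation matrix of $V_i$. Passing to the correlation matrix does not
change the partial correlations.

The $(1,2)$ entry of $D_i$ is $ih$, so the two graphs differ. All other off-diagonal entries are
at least $1$, and the diagonal entries are at most $c_M$. So all nonzero partial correlations
have modulus at least $h/c_M=\omega$. Since $D_i\succeq(\alpha-1)I$, we have
$1/c_M\le(V_i)_{aa}\le1/(\alpha-1)$. The diagonal entries of $\Sigma_i^{-1}$ are
$(D_i)_{aa}(V_i)_{aa}\le(\alpha+2)/(\alpha-1)\le M$. Thus $\Sigma_i\in\mathcal G(s,\omega,M)$.

The vector $z=A^{-1}\mathbf 1$ has $z_1=z_2=1/(\alpha-1)$, and its other entries are $1/\alpha$.
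So $S=\mathbf 1^Tz\ge s/\alpha$. By the Sherman--Morrison formula,
\[
V_0-V_1=\frac{h\,zz^T}{(1+S)\{1+(1+h)S\}} .
\]
The entries of this matrix are at most $h\alpha^2/\{(\alpha-1)^2s^2\}\le4h/s^2$. Every $V$ on the
segment from $V_0$ to $V_1$ is positive definite, with diagonal entries at least $1/c_M$. There
the gradient of $V_{ab}/\sqrt{V_{aa}V_{bb}}$ with respect to $(V_{ab},V_{aa},V_{bb})$ has
$\ell_1$-norm at most $2c_M$. Each entry of $\Sigma_1-\Sigma_0$ therefore has modulus at most
$8c_Mh/s^2$, which gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Form $J=\lfloor K/s\rfloor$ disjoint groups of $s$ blocks. Let $\Sigma$ be block diagonal, equal
to $\Sigma_0$ or $\Sigma_1$ on each group according to independent fair coins, and equal to the
identity on the remaining indices. Let $p_{ab}=1/2$ for $a\ne b$. Every such $\Sigma$ lies in
$\mathcal G(s,\omega,M)$, and $E$ determines all the coins.

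By Lemmas~\ref{lem:hell} and~\ref{lem:pair}, the Hellinger affinity for one group and one
network is at least $1-\varepsilon\ge e^{-2\varepsilon}$, where
$\varepsilon=c_M^4m^2\omega^2/(4s^2)\le1/4$. For $n$ networks it is at least
$e^{-2n\varepsilon}$. Le Cam's inequality $\sum\min\{f,g\}\ge\frac12(\sum\sqrt{fg})^2$ shows that
the Bayes error for one coin is at least $\frac14e^{-4n\varepsilon}$.

The pairs consisting of a coin and the data of its group are independent across groups, and the
remaining data are independent of all of them. So the largest probability of identifying all
coins is the product of the $J$ individual Bayes probabilities. It is at most
$(1-\frac14e^{-4n\varepsilon})^J\le\exp(-\frac J4e^{-4n\varepsilon})$. The infimum over $\Sigma$
does not exceed the average over the coins.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:WP}}

Let $0<4\epsilon<\nu$, $L=(\epsilon\log n)^2$ and $r=\lceil n^{\nu-3\epsilon}\rceil$. For large
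$n$ we have $L\ge\log(3nK)$ by C1.1, and $r\ge8L$. By C1.5 and C2,
$4re^{\mu_B+2\sqrt L}\le n^{\nu-\epsilon+o(1)}\le m_{\min}$. So \eqref{condr} holds, and
$\tau\le n^{-\nu+4\epsilon}\le1$.

For Theorem~\ref{thm:main}(a), $Q=M^2s$, and the right side of \eqref{condn} is
\[
O\big((\log n)^2\{n^\kappa+n^{1-\xi}+n^{1-\xi+2\kappa-2\nu+8\epsilon}\}\big)=o(n),
\]
because $\kappa<1$, $\xi>0$ and $8\epsilon<2\nu-2\kappa+\xi$. For Corollary~\ref{cor:WP},
$Q=\log n\ge Q(\Sigma)$ for large $n$, and the right side of \eqref{condn} is
$O((\log n)^3n^{1-\xi+\kappa})=o(n)$. In both cases Theorem~\ref{thm:upper} gives
\eqref{consistent}. Fact~\ref{fact2} shows that $Q(\Sigma)=O(1)$ under A1 and under B1.

For Theorem~\ref{thm:main}(b), note that $\kappa\ge\xi/2>0$. So $s\to\infty$ and
$\lfloor K/s\rfloor\to\infty$. Moreover,
\[
n\,m_{\max}^2\,\omega^2/s^2=O(n^{2\nu+\xi-2\kappa})=O(1).
\]
In particular $m_{\max}\,\omega/s\to0$. Also $\omega\le1/c_M$ for large $n$. Hence
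Theorem~\ref{thm:lower} applies, and its bound tends to zero.\qed

\subsection{Proof of Proposition~\ref{prop:bounded}}

Keep one dyad from each block, with indicator $X_a$. With $g(x)=1/(1+e^{-x})$, write
\[
\E X_a=\E g(\eta_a)=H_1(\mu_a),\qquad
\E X_aX_b=\E g(\eta_a)g(\eta_b)=H_2(\mu_a,\mu_b,\sigma_{ab})\quad(a\ne b).
\]
By Hoeffding's inequality, all the corresponding sample moments are within
$\varepsilon=n^{-1/2}\log n$ of these values, with probability at least
$1-2K^2e^{-2(\log n)^2}$. We work on this event.

Let $A=(\xi/10)\log n$, so that $\mu_B\le A$ for large $n$. Since $g'(x)\ge e^{-|x|}/4$, Jensen's
inequality shows that for means in $[-A,A]$,
\[
H_1'\ge e^{-A-1}/4,\qquad
\partial H_2/\partial\sigma_{ab}=\E g'(\eta_a)g'(\eta_b)\ge e^{-2A-2}/16 .
\]
Also, $H_2$ is $1$-Lipschitz in each mean. Choose $\wh\mu_a\in[-A,A]$ so that $H_1(\wh\mu_a)$ is
closest to its sample moment. Then choose $\wh\sigma_{ab}\in[-1,1]$ so that
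$H_2(\wh\mu_a,\wh\mu_b,\wh\sigma_{ab})$ is closest to its sample moment, and set
$\wh\sigma_{aa}=1$. The derivative bounds give $|\wh\mu_a-\mu_a|\le Ce^A\varepsilon$ and
\[
\max_{a,b}|\wh\sigma_{ab}-\sigma_{ab}|\le Ce^{3A}\varepsilon=o(\delta),\qquad
\delta:=n^{-1/2+2\xi/5}.
\]

Let $\wh x$ minimize $\|y\|_1$ subject to $\|\wh\Sigma y-e_a\|_\infty\le\delta$. For large $n$
the vector $x=De_a$ is feasible, so $\|\wh x\|_1\le\|D\|_\infty$. Hence
$\|\Sigma\wh x-e_a\|_\infty\le2\delta$ and $\|\wh x-x\|_\infty\le2\|D\|_\infty\delta$. Since
$\delta\log n=o(\omega)$, Fact~\ref{fact1} gives
$\nb_a=\{b\ne a:|\wh x_b|>\delta\log n\}$ for all $a$ and all large $n$.\qed

\begin{thebibliography}{99}

\bibitem[Belloni et~al.(2017)]{BRT17}
Belloni, A., Rosenbaum, M. and Tsybakov, A.~B. (2017). Linear and conic programming estimators
in high dimensional errors-in-variables models. \emph{J. R. Stat. Soc. B} 79, 939--956.

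\bibitem[Cai et~al.(2011)]{CLL11}
Cai, T., Liu, W. and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse
precision matrix estimation. \emph{J. Amer. Statist. Assoc.} 106, 594--607.

\bibitem[Fan et~al.(2017)]{FLNZ17}
Fan, J., Liu, H., Ning, Y. and Zou, H. (2017). High dimensional semiparametric latent graphical
model for mixed data. \emph{J. R. Stat. Soc. B} 79, 405--421.

\bibitem[Frank and Strauss(1986)]{FS86}
Frank, O. and Strauss, D. (1986). Markov graphs. \emph{J. Amer. Statist. Assoc.} 81, 832--842.

\bibitem[Huber(2013)]{H13}
Huber, M. (2013). An unbiased estimate for the mean of a $\{0,1\}$ random variable with relative
error distribution independent of the mean. arXiv:1309.5413.

\bibitem[Laurent and Massart(2000)]{LM00}
Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model
selection. \emph{Ann. Statist.} 28, 1302--1338.

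\bibitem[Loh and Wainwright(2012)]{LW12}
Loh, P.-L. and Wainwright, M.~J. (2012). High-dimensional regression with noisy and missing
data: provable guarantees with nonconvexity. \emph{Ann. Statist.} 40, 1637--1664.

\bibitem[Lou et~al.(2024)]{LBP24}
Lou, M., Bresler, G. and Pananjady, A. (2024). Computationally efficient reductions between some
statistical models. arXiv:2402.07717.

\bibitem[Meinshausen and B\"uhlmann(2006)]{MB06}
Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with
the Lasso. \emph{Ann. Statist.} 34, 1436--1462.

\bibitem[Mendo(2024)]{M24}
Mendo, L. (2024). Estimating odds and log odds with guaranteed accuracy. arXiv:2404.17705.

\bibitem[Misra et~al.(2020)]{MVL20}
Misra, S., Vuffray, M. and Lokhov, A.~Y. (2020). Information theoretic optimal learning of
Gaussian graphical models. \emph{Conference on Learning Theory}. arXiv:1703.04886.

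\bibitem[Muirhead(1982)]{M82}
Muirhead, R.~J. (1982). \emph{Aspects of Multivariate Statistical Theory}. Wiley.

\bibitem[Rosenbaum and Tsybakov(2010)]{RT10}
Rosenbaum, M. and Tsybakov, A.~B. (2010). Sparse recovery under matrix uncertainty.
\emph{Ann. Statist.} 38, 2620--2651.

\bibitem[Schweinberger and Handcock(2015)]{SH15}
Schweinberger, M. and Handcock, M.~S. (2015). Local dependence in random graph models:
characterization, properties and statistical inference. \emph{J. R. Stat. Soc. B} 77, 647--676.

\bibitem[Wang and Polonik(2017)]{WP17}
Wang, N. and Polonik, W. (2017). Neighborhood selection with application to social networks.
arXiv:1711.06305.

\bibitem[Xiao et~al.(2021)]{XTFX21}
Xiao, F., Tang, J., Fang, H. and Xi, R. (2021). Gene regulatory network in single cells based on
the Poisson log-normal model. arXiv:2111.04037.

\bibitem[Zhang(2002)]{Z02}
Zhang, T. (2002). Covering number bounds of certain regularized linear function classes.
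\emph{J. Mach. Learn. Res.} 2, 527--550.

\end{thebibliography}
\end{document}
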